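# Verifiable Model Selection for Pure Exploration Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider best arm identification in a $D$-dimensional linear bandit whose rewards depend only on the first $d_\star$ features, with $d_\star$ unknown. Existing model selection algorithms adapt to $d_\star$ but never stop. The known general guarantees for algorithms that do stop are of order $D^2/\varepsilon^2$ in the worst case, however small $d_\star$ is. We show that a learner can both adapt and stop, and we determine the cost. At any fixed confidence level, the minimax sample complexity of certifying an $\varepsilon$-optimal arm is
$$\widetilde\Theta\big((d_\star^2+D\sqrt{d_\star})/\varepsilon^2\big).$$
The upper bound rests on a randomized lack-of-fit test that works on every action set. It extends to instance-dependent, transductive, fixed budget and misspecified problems. The lower bound holds for all adaptive algorithms, even those that receive $d_\star$ as an untrusted hint.

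## 1 INTRODUCTION

In a pure exploration linear bandit, the learner samples arms whose mean rewards are linear in $D$ known features, and must name a nearly optimal arm (Soare et al., 2014; Fiez et al., 2019). The standard requirement is *verifiable*: the learner stops by itself and errs with probability at most $\delta$. The best general guarantees consist of a design complexity times $\log(1/\delta)$, plus a squared Gaussian width (Katz-Samuels et al., 2020; Maiti et al., 2026). At accuracy $\varepsilon$, these terms can reach $D\log(1/\delta)/\varepsilon^2$ and $D^2/\varepsilon^2$.

Zhu, Katz-Samuels and Nowak (2022) asked whether the learner can do better when only the first $d_\star$ features matter and $d_\star$ is unknown. Their fixed confidence algorithm adapts to $d_\star$ in the *unverifiable* sense of Katz-Samuels and Jamieson (2020). Its recommendation soon becomes correct, but it cannot tell when. They adopt this criterion because a learner that stops must rule out alternatives in all $D$ dimensions. Réda et al. (2021) identify the same obstacle for unknown misspecification.

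This obstacle concerns only the coefficient of $\log(1/\delta)$. For rich action sets and moderate confidence, the other term is larger by a factor of order $D$. We show that model selection can remove most of it without giving up verifiability.

### 1.1 Contribution and Outline

- In Section 3, we determine the minimax rate of verifiable model selection. A learner that may trust $d_\star$ needs order $d_\star^2/\varepsilon^2$ samples. Not trusting it adds order $D\sqrt{d_\star}/\varepsilon^2$. Up to logarithms, verifiable model selection is therefore free exactly when $d_\star\gtrsim D^{2/3}$.
- In Section 4, we attain this rate without knowing $d_\star$. In the instance-dependent bound, the factor $\min\{D,\log|\mathcal Z|\}$ that multiplies the ambient design complexity becomes $\sqrt{d_\star}$, up to logarithms.
- In Section 5, we obtain a fixed budget algorithm that reports a valid bound on its own error.
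- In Section 6, we allow the small model to be approximate.

**Related Work.** Karnin (2016) separates exploration from verification, and Foster et al. (2019) use residual tests for model selection in regret minimization. The closest results on testing concern the Euclidean ball. There Maiti et al. (2026) estimate the optimal value with $O(D\log(1/\delta)/\varepsilon^2)$ samples by repeating random directions. Meisami (2026) shows that deterministic fixed designs need order $D^{3/2}/\varepsilon^2$ samples for that task, and that on the cube every method needs nearly $D^2/\varepsilon^2$. We also repeat a few random arms, but we handle arbitrary action sets and a null hypothesis with $d$ unknown parameters. Those parameters cause the factor $\sqrt d$.

## 2 PROBLEM SETTING

The learner knows finite sets $\mathcal X,\mathcal Z\subset\mathbb R^D$, with $\mathcal X$ spanning $\mathbb R^D$. Pulling $x\in\mathcal X$ returns $\langle\theta_\star,x\rangle$ plus independent, centered, 1-sub-Gaussian noise. The noise is $\mathcal N(0,1)$ in lower bounds.

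Fix $z_\star\in\arg\max_{z\in\mathcal Z}\langle\theta_\star,z\rangle$. Put $\Delta_z=\langle\theta_\star,z_\star-z\rangle$ and $\Delta_{\min}=\min_{z\ne z_\star}\Delta_z$. As in Zhu et al. (2022), we consider parameters whose gaps are at most 2, and we call them *admissible*.

**Definition 1.** An algorithm with stopping time $\tau$ and output $\widehat z$ is *$(\varepsilon,\delta)$-PAC* if $\mathbb P_{\theta_\star}(\tau<\infty,\ \Delta_{\widehat z}>\varepsilon)\le\delta$ for every admissible $\theta_\star\in\mathbb R^D$.

**The Verifiable Model Selection Problem.** Let $\Theta_d$ consist of the vectors supported on the first $d$ coordinates, and let $d_\star=\min\{d\ge1:\theta_\star\in\Theta_d\}$. We seek a PAC algorithm that stops early when $d_\star$ is small.

Let $N^\star(d,D,\varepsilon,\delta)$ be the least $T$ with the following property: for every $\mathcal X=\mathcal Z$, some $(\varepsilon,\delta)$-PAC algorithm has $\mathbb P_\theta(\tau\le T)\ge1-\delta$ for all admissible $\theta\in\Theta_d$. This algorithm may depend on $d$.

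**Additional Notations.** The map $\psi_d$ keeps the first $d$ coordinates. For a design (probability vector) $\lambda$ on $\mathcal X$, put $A_d(\lambda)=\sum_x\lambda_x\psi_d(x)\psi_d(x)^\top$. Infima run over designs of full support, and $g$ is a standard Gaussian vector. Define
$$\rho_d^\star(\varepsilon)=\inf_\lambda\max_{z\ne z_\star}\frac{\|\psi_d(z_\star-z)\|^2_{A_d(\lambda)^{-1}}}{(\Delta_z\vee\varepsilon)^2},\qquad
\omega_d^\star(\varepsilon)=\inf_\lambda\Big(\mathbb E\max_{z\ne z_\star}\frac{\langle\psi_d(z_\star-z),A_d(\lambda)^{-1/2}g\rangle_+}{\Delta_z\vee\varepsilon}\Big)^2.$$
Standard bounds on Gaussian maxima give $\omega_d^\star(\varepsilon)\le\rho_d^\star(\varepsilon)\min\{d,2\log|\mathcal Z|\}$. The approximation error
$$\gamma(d)=\min_{\theta\in\Theta_d}\max_{x\in\mathcal X}|\langle\theta_\star-\theta,x\rangle|$$
is non-increasing and vanishes for $d\ge d_\star$.

Throughout, $\varepsilon\le1/8$, $\delta\le1/100$, $L=\log(1/\delta)$ and $\ell=\lceil\log(72D)\rceil$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or operator norm.

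## 3 TOWARDS THE VERIFIABLE SAMPLE COMPLEXITY

**Theorem 1.** Let $\varepsilon>0$ and $F=(d^2+D\sqrt{dL}+DL)/\varepsilon^2$. For all $1\le d\le D$,
$$\frac{cF}{\ell^2L^2}\le N^\star(d,D,\varepsilon,\delta)\le C\ell^5F.$$
The factor $L^2$ can be dropped if $D\ge(dL)^{3/2}$ or $L\ge d$. One algorithm attains the upper bound for all $d$ simultaneously.

Two of the three terms in $F$ have classical lower bounds.

**Proposition 1.** Consider an $(\varepsilon,\delta)$-PAC algorithm with $\mathcal X=\mathcal Z$.

(a) If $\mathcal X=\{\pm e_i\}_{i\le D}$ and $\mathbb P_0(\tau\le T)\ge3/4$, then $T\ge DL/(10\varepsilon^2)$.

(b) If $\mathcal X=\{\pm1\}^D$ and $\mathbb P_\theta(\tau\le T)\ge3/4$ for all admissible $\theta\in\Theta_d$, then $T\ge d^2/(576\varepsilon^2)$.

The remaining term requires a new construction.

**Theorem 2.** Suppose $D\ge(dL)^{3/2}$. There is a set $\mathcal X=\mathcal Z$ of at most $\max\{2D,2^{\sqrt{dL}}\}$ arms with the following property. For every $(\varepsilon,\delta)$-PAC algorithm, some admissible $\theta\in\Theta_d$ with $\max_x|\langle\theta,x\rangle|\le400\varepsilon\sqrt{d/D}$ satisfies
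$$\mathbb P_\theta\Big(\tau\le\frac{cD\sqrt{dL}}{\ell^2\varepsilon^2}\Big)<\frac34.$$

We use random, nearly orthogonal arms, as in Lattimore et al. (2020). An alternative makes one arm optimal and moves typical other rewards by about $\varepsilon/\sqrt D$. To detect this change, the learner must cancel the unknown contribution of the first $d$ features, which forces it to spread its samples over many arms. The main difficulty is to show that adaptive sampling cannot then concentrate the evidence.

### 3.1 Failure of Standard Approaches

Validating a short list of arms says nothing about the arms outside it, so the model itself must be tested. Under a G-optimal design, a residual of size $\varepsilon$ at one arm can have root mean square only $\varepsilon/\sqrt D$.

A chi-squared test on that design has about $D$ degrees of freedom and costs order $D^{3/2}/\varepsilon^2$ (see Baraud, 2002). Fitting the small model first and then testing the fitted function requires a fit of accuracy $\varepsilon/\sqrt D$, which costs order $dD/\varepsilon^2$. Neither method reaches Theorem 1.

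**Our Approach.** We thin the design at random until only $O(d\ell)$ arms remain, and we run a quadratic test on those. A thinning step nearly preserves the least squares residual unless the residual is concentrated on a few arms. In that case a cheap test detects it before the step is taken.

## 4 FIXED CONFIDENCE SETTING

We first describe the test. Let $\mu$ be nonnegative weights on $\mathcal X$ with support $I$ and total mass at most 1. The operation $\mathsf{SAMPLE}(\mu,N)$ pulls each $x\in I$ exactly $\lceil N\mu_x\rceil$ times. It returns $y=(\sqrt{\mu_x}\,\bar y_x)_{x\in I}$, where $\bar y_x$ is the empirical mean. The noise coordinates of $y$ are independent and sub-Gaussian with variance proxy $1/N$.

Let the columns of $U$ be an orthonormal basis of $\{(\sqrt{\mu_x}\langle\theta,x\rangle)_{x\in I}:\theta\in\Theta_d\}$. Write $U_x$ for its rows and $\Pi_\mu=\mathrm{Id}-UU^\top$. The *residual* $w_\mu=\Pi_\mu\mathbb Ey$ satisfies
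$$\|w_\mu\|^2=\min_{\theta\in\Theta_d}\sum_x\mu_x\langle\theta_\star-\theta,x\rangle^2.$$
Finally, $\|v\|_{(q)}$ is the Euclidean norm of the $q$ entries of $v$ that are largest in magnitude, or of all entries if there are fewer.

> **Algorithm 1: $\mathsf{FIT}(\lambda,d,r,q)$, Lack-of-Fit Test**
>
> **Input:** a design $\lambda$ on at most $72D$ arms, dimension $d$, radius $r$, integer $q\ge1$.
>
> 1. Set $\mu=\lambda$, $r_0=r/(2000\ell)$, $N_1=4q\ell/r_0^2$ and $N_2=C(\sqrt{d\ell q}+q)/r^2$.
> 2. While the support of $\mu$ has more than $512d\ell$ arms:
>    - Take $y=\mathsf{SAMPLE}(\mu,N_1)$. **Reject** if $\|\Pi_\mu y\|_{(q)}>2r_0$.
>    - Call a support point $x$ *light* if $\|U_x\|^2\le1/(256\ell)$. Draw independent uniform signs $\chi_x$ for light arms, and set $\chi_x=0$ otherwise.
>    - Redraw until (i) $\sum_x\chi_x\mu_x\le0$, (ii) at least a quarter of the signs are $-1$, and (iii) $\sum_x(1+\chi_x)U_xU_x^\top\succeq\mathrm{Id}/2$.
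>    - Replace each $\mu_x$ by $(1+\chi_x)\mu_x$.
> 3. Take independent outputs $y,y'$ of $\mathsf{SAMPLE}(\mu,N_2)$. **Accept** if $\langle\Pi_\mu y,\Pi_\mu y'\rangle\le r^2/8$, and **reject** otherwise.

Repeated halving guided by leverage scores comes from matrix approximation (Cohen et al., 2015). Here it must also preserve an unknown residual.

**Lemma 1.** $\mathsf{FIT}$ uses $O((\sqrt{d\ell q}+\ell^4q)/r^2+D)$ samples. With probability at least $1-72\ell e^{-q}$, it accepts if $\gamma(d)\le r_0$ and rejects if $\|w_\lambda\|\ge r$.

We next use the test to estimate reward differences. For $\mathcal S\subseteq\mathcal Z$ with at least two arms, put $\mathcal Y=\mathcal S-\mathcal S$ and
$$\iota(\mathcal S)=\inf_\lambda\max_{y\in\mathcal Y}\|y\|^2_{A_D(\lambda)^{-1}},\qquad\omega_d(\mathcal S)=\inf_\lambda\big(\mathbb E\max_{y\in\mathcal Y}\langle\psi_d(y),A_d(\lambda)^{-1/2}g\rangle\big)^2.$$

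> **Algorithm 2: $\mathsf{EST}(\mathcal S,\alpha,\delta)$, Certified Estimation**
>
> 1. Set $q=\lceil\log(150\ell^2/\delta)\rceil$ and $\iota=\iota(\mathcal S)$. Set $\kappa(D)=\omega_D(\mathcal S)+\iota q$, and $\kappa(d)=\omega_d(\mathcal S)+\iota(\sqrt{d\ell q}+\ell^4q)$ for $d<D$.
> 2. For $i=0,1,\dots$:
>    - Let $d$ be the largest dimension with $\kappa(d)\le2^i\iota q$. Skip this $i$ if there is none.
>    - Average two designs that attain $\iota(\mathcal S)$ and $\omega_d(\mathcal S)$ within a factor 2. Sparsify the average by Fact 3 (Appendix A) to obtain $\lambda$.
>    - If $d=D$, or if $\mathsf{FIT}(\lambda,d,\alpha/\sqrt{32\iota},q)$ accepts, run $\mathsf{SAMPLE}(\lambda,C(\omega_d(\mathcal S)+\iota q)/\alpha^2)$ and **return** $\widehat\theta=\arg\min_{\theta\in\Theta_d}\sum_x\lambda_x(\bar y_x-\langle\theta,x\rangle)^2$.

**Lemma 2.** For every $\theta_\star\in\mathbb R^D$, both of the following hold with probability at least $1-\delta$.

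(a) $|\langle y,\widehat\theta-\theta_\star\rangle|\le\alpha$ for all $y\in\mathcal S-\mathcal S$.

(b) $\mathsf{EST}$ uses $O(\kappa(d)/\alpha^2+D\ell)$ samples, for every $d$ with $\gamma(d)\le\alpha/(12000\,\ell\sqrt{\iota})$.

The main algorithm places $\mathsf{EST}$ inside the elimination scheme of Fiez et al. (2019).

> **Algorithm 3: Verifiable Model Selection**
>
> Set $\mathcal S_1=\mathcal Z$. For $k=1,2,\dots$:
>
> 1. If $|\mathcal S_k|=1$ or $2^{2-k}\le\varepsilon$, **stop** and output any arm of $\mathcal S_k$.
> 2. Get $\widehat\theta=\mathsf{EST}(\mathcal S_k,2^{-k},\delta/(2k^2))$.
> 3. Set $\mathcal S_{k+1}=\{z\in\mathcal S_k:\max_{z'\in\mathcal S_k}\langle z'-z,\widehat\theta\rangle\le2^{-k}\}$.

**Theorem 3.** Let $\varepsilon\ge0$ with $\varepsilon\vee\Delta_{\min}>0$. Put $n=\lceil\log_2(4/(\varepsilon\vee\Delta_{\min}))\rceil$ and $\bar L=\log(n\ell/\delta)$. Algorithm 3 is $(\varepsilon,\delta)$-PAC. With probability at least $1-\delta$, it stops within
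$$Cn\Big[\omega^\star_{d_\star}(\varepsilon)+\rho_D^\star(\varepsilon)\big(\sqrt{d_\star\ell\bar L}+\ell^4\bar L\big)+D\ell\Big]\tag{1}$$
samples.

If $\mathcal Z\subseteq\mathcal X$ and $\varepsilon>0$, then outputting the best arm under $\mathsf{EST}(\mathcal Z,\varepsilon,\delta)$ is also $(\varepsilon,\delta)$-PAC. With probability at least $1-\delta$, this uses at most
$$C\big(d_\star^2+D\sqrt{d_\star\ell\log(\ell/\delta)}+D\ell^4\log(\ell/\delta)\big)/\varepsilon^2\tag{2}$$
samples.

The Gaussian width in (1) is that of the true model. A term $\rho_D^\star(0)\log(1/\delta)$ is unavoidable for exact identification (Fiez et al., 2019). Theorem 2 shows that the factor $\sqrt{d_\star}$ cannot be removed in general.

## 5 FIXED BUDGET SETTING

Under a budget $T$, verifiability means reporting an arm together with a bound $\widehat\varepsilon$ on its gap. Run Algorithm 3 with $\varepsilon=0$ for at most $T$ samples, and let $\mathcal S_k$ be the last active set computed. Output any $\widehat z\in\mathcal S_k$. Report $\widehat\varepsilon=0$ if $|\mathcal S_k|=1$, and $\widehat\varepsilon=2^{2-k}$ otherwise.

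**Theorem 4.** For every admissible $\theta_\star$, with probability at least $1-\delta$, we have $\Delta_{\widehat z}\le\widehat\varepsilon$, and $\widehat\varepsilon\le\varepsilon$ for every $\varepsilon$ such that (1) is at most $T$.

For $\mathcal Z=\mathcal X$ and fixed $\delta$, this gives $\widehat\varepsilon=\widetilde O\big(\sqrt{(d_\star^2+D\sqrt{d_\star})/T}\big)$. The rate is optimal up to logarithms. Indeed, any valid certificate yields a PAC algorithm that stops at time $T$ exactly when $\widehat\varepsilon\le\varepsilon$, so Theorem 1 applies.

## 6 MODEL SELECTION WITH MISSPECIFICATION

Our algorithms are correct however badly the small models fit. They also stop early when a small model is only approximately right.

**Theorem 5.** In (1), $d_\star$ may be replaced by any $d$ with $\gamma(d)\le1/(10^5\ell\sqrt{\rho_D^\star(\varepsilon)})$. In (2), it may be replaced by any $d$ with $\gamma(d)\le\varepsilon/(24000\,\ell\sqrt D)$.

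For bounded $d$ and fixed $\delta$, the tolerance $\varepsilon/\sqrt D$ is sharp up to logarithms. To see this, apply Theorem 2 with dimension $k\le D^{2/3}/L$. Its hard instances have $\gamma(1)\le400\varepsilon\sqrt{k/D}$, yet they require $\widetilde\Omega(D\sqrt k/\varepsilon^2)$ samples.

## 7 DISCUSSION

Model selection is compatible with the standard PAC criterion, and its minimax price at fixed confidence is $\widetilde\Theta(D\sqrt{d_\star}/\varepsilon^2)$. Three questions remain.

1. We have not optimized the logarithms, and the dependence on $\delta$ is not settled when $L<d$ and $D<(dL)^{3/2}$.
2. Bound (1) is tight in the worst case, but particular action sets may admit cheaper tests.
3. The exact cost of approximation errors larger than $\varepsilon/\sqrt D$ is unknown.

## References

- Y. Baraud (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*.
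- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- P. Cuff (2015). A stronger soft-covering lemma and applications. *IEEE CNS*.
- V. de la Peña, M. Klass, T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- D. Foster, A. Krishnamurthy, H. Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- D. Hsu, S. Kakade, T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*
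- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson (2020). An empirical process approach to the union bound. *NeurIPS*.
- J. Katz-Samuels, K. Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- T. Lattimore, C. Szepesvári, G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- A. Maiti, Y. Xu, K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- A. Meisami (2026). Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
- C. Réda, A. Tirinzoni, R. Degenne (2021). Dealing with misspecification in fixed-confidence linear top-m identification. *NeurIPS*.
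- M. Soare, A. Lazaric, R. Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- Y. Zhu, J. Katz-Samuels, R. Nowak (2022). Near instance optimal model selection for pure exploration linear bandits. *AISTATS*. arXiv:2109.05131.

## A SUPPORTING MATERIALS

In Facts 1 and 2, $\xi$ is a random vector with $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$.

**Fact 1** (Hsu et al., 2012). For $\Sigma\succeq0$, we have $\xi^\top\Sigma\xi\le2\operatorname{tr}\Sigma+3t\|\Sigma\|$ with probability at least $1-e^{-t}$.

**Fact 2** (Talagrand's comparison; Vershynin, 2018, §8.6). For a finite set $\mathcal Y\ni0$, with probability at least $1-2e^{-t}$,
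$$\max_{y\in\mathcal Y}\langle y,\xi\rangle\le C\big(\mathbb E\max_{y\in\mathcal Y}\langle y,g\rangle+\sqrt t\max_{y\in\mathcal Y}\|y\|\big).$$

**Fact 3.** For every design $\lambda'$ there is a design $\lambda$ on at most $72D$ arms with $A_D(\lambda)\succeq A_D(\lambda')/2$.

Indeed, Batson et al. (2012) show that a sum $G$ of positive semidefinite rank-one matrices in dimension $k$ has a reweighting with at most $36k$ terms that lies between $G$ and $2G$. Apply this to $\sum_x\lambda'_x(x,1)(x,1)^\top$. The last coordinate bounds the new total mass by 2, and we normalize.

**Fact 4** (Tropp, 2012). For symmetric $k\times k$ matrices $G_i$ and independent uniform signs $\chi_i$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_i\chi_iG_i\Big)\le-t\Big)\le k\exp\Big(-\frac{t^2}{2\|\sum_iG_i^2\|}\Big).$$

**Fact 5** (relative VC bounds; Boucheron et al., 2005, Theorem 5.1). Let $\pi_K$ be the empirical measure of $K\ge2$ independent draws from $\pi$. For a class of VC dimension at most $V$, put $\nu=CV\log K/K$. With probability at least $3/4$, every set $E$ in the class satisfies
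$$\pi(E)\le\pi_K(E)+\sqrt\nu\qquad\text{and}\qquad\pi_K(E)\le2\pi(E)+\nu.$$

**Fact 6** (data processing). For every event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

## B OMITTED PROOFS FOR SECTION 3

We may assume that $T$ is an integer. An algorithm that stops early is padded with arbitrary pulls up to time $T$. Its transcript includes its internal randomness.

### B.1 Proof of Proposition 1

(a) Under $\theta=0$, some pair $\pm e_i$ receives at most $T/D$ pulls in expectation. For one member $x$ of this pair, $\mathbb P_0(\tau\le T,\widehat z\ne x)\ge3/8$. Under $\theta=2\varepsilon x$, that event has probability at most $\delta$. Fact 6 gives $2\varepsilon^2T/D\ge3L/8-\log2\ge L/5$.

(b) Draw $\theta$ uniformly from $\{\pm\eta\}^d\times\{0\}$ with $\eta=8\varepsilon/d$, and force an output at time $T$. An $\varepsilon$-optimal arm has at most $d/16$ wrong signs among its first $d$. So the expected number of wrong signs is at most $d/16+0.26d<d/3$.

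Parameters that differ in one sign have KL divergence $2\eta^2T$. By Pinsker's inequality, each sign is wrong with probability at least $(1-\eta\sqrt T)/2$. Hence $\eta\sqrt T\ge1/3$. ∎

### B.2 Proof of Theorem 2

Fix a small universal constant $c_0$ and a large one $C_0$. Put $m=\lfloor c_0\sqrt{dL}/\ell\rfloor$. If $m<C_0(\ell+L)$, then $\sqrt{dL}=O(\ell^2L)$, and Proposition 1(a) proves the theorem.

Assume from now on that $m\ge C_0(\ell+L)$. Together with $D\ge(dL)^{3/2}$, this gives
$$dm\le c_0D,\qquad(\ell m)^3\le c_0D,\qquad m\le d/C_0.\tag{3}$$
The constants $C$ below do not depend on $c_0$ or $C_0$. Set
$$K=2^m,\qquad p=D-d\ge D/2,\qquad T=\lfloor2^{-12}Dm/\varepsilon^2\rfloor,\qquad\beta=10^4T/d,\qquad\sigma^2=16\varepsilon^2/p.$$
Then $\sigma^2T\le m/128$. Suppose that a PAC algorithm stops by time $T$ with probability at least $3/4$ at every $\theta$ described in the theorem. We derive a contradiction.

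**Step 1: The arms.** Arm $x\in[K]$ is $(a_x,b_x)$, where $a_x\sim\mathcal N(0,\mathrm{Id}_d/d)$ and $b_x\sim\pi:=\mathcal N(0,\mathrm{Id}_p/p)$ are all independent. For $Y\subseteq[K]$, let $\mathbf A_Y$ and $\mathbf B_Y$ have rows $a_x$ and $b_x$, $x\in Y$. We fix a realization that spans $\mathbb R^D$ and has the following properties.

- **(G1)** If $1\le|Y|\le d/16$, then $\mathbf A_Y=\widetilde{\mathbf A}+\mathbf E$, where all singular values of $\widetilde{\mathbf A}$ lie in $[1/2,3/2]$ and $\|\mathbf E\|_F^2\le4|Y|m/d$. In particular $\|a_x\|\le2$.
- **(G2)** $\|\mathbf B_Y\|^2\le2+36|Y|m/D$ for every $Y$. This is at most 3 if $|Y|\le d$.
- **(G3)** $|\langle b_x,b_{x'}\rangle-\mathbf 1\{x=x'\}|\le C\sqrt{m/D}\le0.1$ for all $x,x'$.
- **(G4)** The empirical measure of the $b_x$ satisfies both bounds of Fact 5 with $\nu=CD^2m/K$, for all sets $\{b:f(b)>0\}$ with $f$ a polynomial of degree at most 2.

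To see that such a realization exists, fix $Y$ of size $n$. For (G1), the standard Gaussian singular value bound puts all singular values of $\mathbf A_Y$ in $[1/2,3/2]$ with probability at least $1-2e^{-d/32}\ge1/2$. By Gaussian isoperimetry, the squared Frobenius distance to this set of matrices exceeds $4nm/d$ with probability at most $e^{-2nm}$. For (G2), $\|\mathbf B_Y\|\le1+\sqrt{n/p}+2\sqrt{nm/p}$ except with probability $e^{-2nm}$.

There are at most $e^{nm}$ sets of size $n$, so (G1) and (G2) each fail with probability at most $2e^{-m}$. Bernstein's inequality and a union bound give (G3) with probability at least $3/4$. The class in (G4) has VC dimension at most $D^2$, so Fact 5 gives (G4) with probability at least $3/4$. The arms span almost surely because $K\ge D$.

**Step 2: The likelihood ratio.** Write $\theta=(v,u)\in\mathbb R^d\times\mathbb R^p$. Let $P_u$ be the law of the transcript when $u$ is fixed and $v\sim\mathcal N(0,(d/T)\mathrm{Id})$. Except with probability $2Ke^{-2m}\le2e^{-m}$,
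$$\max_x|\langle a_x,v\rangle|\le4\sqrt{dm/T}\le400\varepsilon\sqrt{d/D}\le\varepsilon.$$
Suppose this holds and $u=4\varepsilon b_z$. By (G3), arm $z$ has mean in $[2.6\varepsilon,5.4\varepsilon]$, and all other means lie in $[-1.4\varepsilon,1.4\varepsilon]$. So $\theta$ is admissible and $z$ is its only $\varepsilon$-optimal arm. Therefore
$$P_0(\tau\le T)\ge5/8,\qquad P_{4\varepsilon b_z}(\tau\le T,\ \widehat z\ne z)\le\delta+2e^{-m}\quad\text{for all }z.\tag{4}$$

Under $P_u$, each reward is Gaussian given the past and the current action. Its variance does not depend on $u$. Its mean is affine in $u$, with a linear part determined by the actions. Hence
$$\Lambda_u:=\frac{dP_u}{dP_0}=\exp\big(\langle u,s\rangle-\tfrac12u^\top Mu\big),\qquad s=\sum_{t\le T}f_t\zeta_t,\qquad M=\sum_{t\le T}f_tf_t^\top.$$
Here $f_t\in\mathbb R^p$ is determined by the first $t$ actions, and $\zeta_t$ is conditionally standard normal under $P_0$. In particular $\mathbb E_0\|s\|^2=\mathbb E_0\operatorname{tr}M$.

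Let $N_x$ count the pulls of $x$. Integrating $v$ out of the joint Gaussian density identifies the quadratic term:
$$u^\top Mu=\min_v\Big\{\sum_xN_x(\langle b_x,u\rangle-\langle a_x,v\rangle)^2+\frac Td\|v\|^2\Big\}.\tag{5}$$
Thus $M\preceq\sum_xN_xb_xb_x^\top$ and $\operatorname{tr}M\le2T$.

**Step 3: Few directions carry much information.** Let $M_1$ be the positive part of $M-\beta\,\mathrm{Id}$. We show that, for every allocation of the $T$ pulls,
$$\operatorname{tr}M_1\le5\beta m\ell.\tag{6}$$

Fix an integer $1\le n\le d/16$. Let $Y=\{x:N_x>T/n\}$, so that $|Y|<n$. By (G1) and Mirsky's singular value perturbation inequality, $\mathbf A_Y$ has at most $64nm/d$ singular values below $1/4$. Require $\mathbf B_Yu$ to be orthogonal to the corresponding left singular vectors. Then $v=\mathbf A_Y^+\mathbf B_Yu$ satisfies $\mathbf A_Yv=\mathbf B_Yu$ and $\|v\|^2\le48\|u\|^2$. If $Y$ is empty, take $v=0$.

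The numbers $nN_x/T$, $x\notin Y$, lie in $[0,1]$ and sum to at most $n$. They therefore form a convex combination of indicators of sets of size at most $n$. Apply (G1) and (G2) to these sets, using $\mathbf A^\top\mathbf A\preceq2\widetilde{\mathbf A}^\top\widetilde{\mathbf A}+2\mathbf E^\top\mathbf E$. This gives
$$\sum_{x\notin Y}N_xb_xb_x^\top\preceq\frac{3T}n\mathrm{Id},\qquad\sum_{x\notin Y}N_xa_xa_x^\top\preceq\frac Tn(4.5\,\mathrm{Id}+G),$$
where $G\succeq0$ and $\operatorname{tr}G\le8nm/d$. Also require $v$ to be orthogonal to the eigenvectors of $G$ with eigenvalue above 1.

We have imposed at most $72nm/d$ linear constraints on $u$. Under them, (5) gives
$$u^\top Mu\le(2\cdot3+2\cdot5.5\cdot48+48)\frac Tn\|u\|^2\le\frac{600T}n\|u\|^2.$$
For $t\in[\beta,2T]$, take $n=\lceil600T/t\rceil\le602T/t\le d/16$. It follows that $M$ has at most $5\beta m/t$ eigenvalues above $t$. None exceeds $2T$, so integrating over $t\in[\beta,2T]$ proves (6).

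**Step 4: Few arms carry much information.** Put $Q_x=b_x^\top Mb_x$ and $H=\{x:Q_x>3\beta\}$. For $x\in H$ we have $Q_x\le2b_x^\top M_1b_x$. By (G2), (6) and (3),
$$\sum_{x\in H}Q_x\le2\|\mathbf B_H\|^2\operatorname{tr}M_1\le20\beta m\ell+\beta|H|.$$
Since $\beta|H|\le\sum_{x\in H}Q_x/3$, we conclude that
$$\sum_{x\in H}Q_x\le30\beta m\ell,\qquad|H|\le10m\ell,\qquad\|\mathbf B_H\|^2\le3.\tag{7}$$

By (6), $\|M\|\le6\beta m\ell$. For a fresh $b\sim\pi$, Fact 1 and (3) show that
$$b^\top Mb\le(8T+36\beta m^2\ell)/D\le\beta/m$$
except with probability $e^{-m}\le1/K$. Property (G4) now gives, for every allocation,
$$\#\{x:Q_x>\beta/m\}\le J:=\lceil CD^2m\rceil.\tag{8}$$

**Step 5: No arm has an unusually large score.** Put $W_x=\langle b_x,s\rangle$ and $\Xi=\max_xW_x^2/(Q_x+\beta)$. We claim that
$$\mathbb E_0\Xi\le C\ell.\tag{9}$$
A direct union bound would give only $Cm$, so we use (8).

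The process $Q_x(t)=\sum_{i\le t}\langle b_x,f_i\rangle^2$ is predictable and non-decreasing. Split $W_x=W_x'+W_x''$, where $W_x'$ collects the increments at times with $Q_x(t)\le\beta/m$. The total conditional variance of $W'_x$ is at most $\beta/m$. Hence, for $h\ge0$,
$$P_0\big(\max_x(W_x')^2>2\beta(1+h)\big)\le2Ke^{-m(1+h)}\le2e^{-h}.$$

By (8), at most $J$ arms ever cross the level $\beta/m$. Number them in order of crossing, breaking ties by index. The increments of the $j$-th arm, from its crossing time on, form a martingale with predictable coefficients. This martingale is zero if there is no $j$-th arm. Let $W$ be its final value and $V\le3T$ its total conditional variance.

We use the method of mixtures (de la Peña et al., 2004). Averaging the identity $\mathbb E_0e^{aW-a^2V/2}=1$ over $a\sim\mathcal N(0,1/\beta)$ gives
$$\mathbb E_0\Big[\sqrt{\beta/(V+\beta)}\;e^{W^2/(2(V+\beta))}\Big]=1.$$
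Apply Markov's inequality and a union bound over $j\le J$. With probability at least $1-e^{-h}$, every arm satisfies
$$(W_x'')^2\le(Q_x+\beta)\big(2h+2\log J+\log(1+3T/\beta)\big).$$
Both logarithms are $O(\ell)$. So $P_0(\Xi>C(\ell+h))\le3e^{-h}$, which proves (9).

**Step 6: A Gaussian alternative is hard to detect.** Let $\bar P$ be the mixture of $P_u$ over $u\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Its density with respect to $P_0$ is $\bar\Lambda=\mathbb E_u\Lambda_u$. Define
$$s'=s-\sum_{x\in H}W_xb_x/\|b_x\|^2.$$
By (7), $\sum_{x\in H}W_x^2\le40\,\Xi\beta m\ell$, and so $\|s-s'\|^2\le150\,\Xi\beta m\ell$. For every arm $x'$, (G3), (7) and (3) give
$$|\langle b_{x'},s'\rangle|\le|W_{x'}|\mathbf 1\{x'\notin H\}+C\sqrt{\frac mD}\sum_{x\in H}|W_x|\le\Big(2+C\sqrt{\frac{m^3\ell^2}D}\Big)\sqrt{\Xi\beta}\le3\sqrt{\Xi\beta}.$$
Since $M\preceq\sum_xN_xb_xb_x^\top$, we get $s'^\top Ms'\le9\,\Xi\beta T$.

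For a fixed transcript, change the measure of $u$ to $\mathcal N(\sigma^2s',\sigma^2\mathrm{Id})$ and apply Jensen's inequality:
$$\log\bar\Lambda\ge\frac{\sigma^2}2\big(\|s\|^2-\operatorname{tr}M\big)-\frac{\sigma^2}2\|s-s'\|^2-\frac{\sigma^4}2s'^\top Ms'.$$
The first term has mean zero under $P_0$. Using (9), $\sigma^2T\le m$ and $\sigma^2\beta\le Cm/d$, we obtain
$$\mathrm{KL}(P_0\|\bar P)\le C\ell(\sigma^2\beta m\ell+\sigma^4\beta T)\le C\ell^2m^2/d\le Cc_0^2L\le L/16.$$

Let $\mathcal E=\{\tau\le T,\ \sigma^2\|s\|^2\le m/8\}$. We have $\mathbb E_0\sigma^2\|s\|^2\le m/64$, so (4) and Markov's inequality give $P_0(\mathcal E)\ge1/2$. By Fact 6,
$$\bar P(\mathcal E)\ge\delta^{1/8}/4.\tag{10}$$

**Step 7: From the Gaussian alternative to a planted arm.** This is a soft covering argument in the spirit of Wyner (1975) and Cuff (2015). It must hold for all transcripts at once, because the algorithm knows the arms.

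Fix a transcript in $\mathcal E$. The posterior of $u$ is Gaussian with mean $(M+\sigma^{-2}\mathrm{Id})^{-1}s$. Under it, the median of $\langle u,s\rangle$ is at most $\sigma^2\|s\|^2\le m/8$. Since $\log\Lambda_u\le\langle u,s\rangle$, we get
$$\mathbb E_u\min\{\Lambda_u,e^{m/8}\}\ge\mathbb E_u\big[\Lambda_u\mathbf 1\{\Lambda_u\le e^{m/8}\}\big]\ge\bar\Lambda/2.$$

The prior of $u$ is the law of $4\varepsilon b$ for $b\sim\pi$. Each level set $\{b:\Lambda_{4\varepsilon b}>t\}$ belongs to the class in (G4). Integrate the first bound of (G4) over $t\in(0,e^{m/8})$ and discard the term $z=\widehat z$:
$$\frac1K\sum_{z\ne\widehat z}\Lambda_{4\varepsilon b_z}\ge\frac{\bar\Lambda}2-e^{m/8}\Big(CD\sqrt{\frac mK}+\frac1K\Big)\ge\frac{\bar\Lambda}2-e^{-m/5}.$$
The last step uses $K=2^m$ and $m\ge C_0\ell$.

Integrate over $\mathcal E$ under $P_0$, and apply (4) and (10):
$$\delta+2e^{-m}\ge\delta^{1/8}/8-e^{-m/5}.$$
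But $\delta^{1/8}/8\ge7\delta$ for $\delta\le1/100$, and $e^{-m/5}\le\delta$. This is a contradiction. Since $T\ge cD\sqrt{dL}/(\ell\varepsilon^2)$, the theorem follows. ∎

### B.3 Proof of Theorem 1

The upper bound follows from (2). If $D\ge(dL)^{3/2}$, Proposition 1 and Theorem 2 give the three terms of the lower bound. If $L\ge d$, then $D\sqrt{dL}\le DL$, and Proposition 1 suffices. If $D<(dL)^{3/2}$, then $D\sqrt{dL}<d^2L^2$, so Proposition 1 gives $N^\star\ge cF/L^2$. ∎

## C OMITTED PROOFS FOR SECTIONS 4–6

### C.1 Proof of Lemma 1

Put $\eta=1/(256\ell)$. The weights $\mu_0,\dots,\mu_J$ do not depend on the rewards, so we may generate them all in advance. By (i), each has total mass at most 1.

**Step 1: The thinning.** Since $\sum_x\|U_x\|^2\le d$, at most $256d\ell$ arms are not light. So at least half of the support is light in every iteration.

Condition (i) holds with probability at least $1/2$, by symmetry. Condition (ii) fails with probability at most $e^{-32\ell}$, by Hoeffding's inequality. Condition (iii) fails with probability at most $de^{-1/(8\eta)}=de^{-32\ell}$, by Fact 4. Hence a draw is kept with probability at least $1/4$.

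Each iteration removes at least an eighth of the support, which initially has at most $e^\ell$ arms. Thus $J\le7.5\ell$, and the support sizes sum to $O(D)$. The number of samples is at most $JN_1+2N_2+O(D)$, as claimed.

**Step 2: A step nearly preserves a diffuse residual.** Let $w$ and $w'$ be the residuals before and after a step, and put $h=\|w\|_{(q)}$. Since $U^\top w=0$, condition (iii) gives
$$\|w'\|^2=\min_a\sum_x(1+\chi_x)(w_x-\langle U_x,a\rangle)^2\ge\|w\|^2+\sum_x\chi_xw_x^2-2\Big\|\sum_x\chi_xw_xU_x\Big\|^2.$$

Split the coordinates into the $q$ largest (the head) and the rest (the tail). The head contributes at least $-h^2$ to the scalar sum, and a vector of norm at most $h$ to the vector sum. On the tail, $w_x^2\le h^2/q$.

For unconditioned signs, Hoeffding's inequality and Fact 1 give, with probability at least $1-2e^{-q}$,
$$\sum_{\rm tail}\chi_xw_x^2\ge-\sqrt2\,h\|w\|,\qquad\Big\|\sum_{\rm tail}\chi_xw_xU_x\Big\|^2\le2\eta\|w\|^2+3h^2.$$
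In the second bound, the matrix with columns $w_xU_x$, over light tail arms, has squared Frobenius norm at most $\eta\|w\|^2$ and squared operator norm at most $h^2/q$.

Conditioning on the draw being kept raises the failure probability to at most $8e^{-q}$. Outside this failure event,
$$\|w'\|^2\ge(1-8\eta)\|w\|^2-17h^2-\sqrt2\,h\|w\|\ge\|w\|\big((1-8\eta)\|w\|-19h\big).$$
The last factor is at most $\|w\|$. Therefore
$$\|w'\|\ge(1-8\eta)\|w\|-19\|w\|_{(q)}.\tag{11}$$

**Step 3: The noise.** In an iteration, write $\Pi y=w+\Pi\xi$. Apply Fact 1 with $t=q(\ell+1)$ to each of the at most $e^{q\ell}$ sets of $\min\{q,|I|\}$ coordinates. Since $\ell\ge5$, with probability at least $1-e^{-q}$,
$$\|\Pi\xi\|_{(q)}^2\le4q\ell/N_1=r_0^2.\tag{12}$$

The final statistic equals $\|w\|^2+\langle w,\xi+\xi'\rangle+\langle\Pi\xi,\xi'\rangle$, where $w=w_{\mu_J}$. With probability at least $1-5e^{-q}$,
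$$|\langle w,\xi+\xi'\rangle|\le2\|w\|\sqrt{\frac q{N_2}},\qquad\|\Pi\xi\|^2\le\frac{1024d\ell+3q}{N_2},\qquad|\langle\Pi\xi,\xi'\rangle|\le\|\Pi\xi\|\sqrt{\frac{2q}{N_2}}.$$
For a large enough constant in $N_2$, these imply
$$\big|\langle\Pi y,\Pi y'\rangle-\|w\|^2\big|\le r\|w\|/8+r^2/32.\tag{13}$$
All instances of (11)–(13) hold except with probability $(9\cdot7.5\ell+5)e^{-q}\le72\ell e^{-q}$. Assume that they hold.

**Step 4: Correctness.** Suppose $\gamma(d)\le r_0$. Every $\mu_j$ has mass at most 1, so $\|w_{\mu_j}\|\le r_0$. By (12), no iteration rejects. By (13), the final statistic is at most $r^2/16$, so the test accepts.

Now suppose that $\|w_\lambda\|\ge r$ and no iteration rejects. By (12), $\|w_{\mu_j}\|_{(q)}\le3r_0$ for all $j<J$. Iterating (11) gives
$$\|w_{\mu_J}\|\ge(1-8\eta J)r-57Jr_0\ge r/2.$$
By (13), the final statistic is at least $5r^2/32$, so the test rejects. ∎

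### C.2 Proof of Lemma 2

Cauchy–Schwarz gives $\omega_D(\mathcal S)\le D\iota$, so $\kappa(D)\le(D+1)\iota q$. There are thus at most $2\ell$ iterations. All tests obey Lemma 1 except with probability $144\ell^2e^{-q}$. Assume that they do.

**Accuracy.** The matrix $A_D(\lambda)$ dominates one quarter of the matrix of each of the two averaged designs. The same holds for its leading block $A_d(\lambda)$. For $y\in\mathcal Y$, the Schur complement formula then gives
$$\|\psi_d(y)\|^2_{A_d(\lambda)^{-1}}\le\|y\|^2_{A_D(\lambda)^{-1}}\le8\iota.$$
By Jensen's inequality, a Gaussian width increases with the covariance. So the squared width under $\lambda$ is at most $8\omega_d(\mathcal S)$.

Let $\theta^d$ be the projection of $\theta_\star$ on $\Theta_d$ in the norm of $A_D(\lambda)$. When the algorithm returns, either $d=D$ or the test has accepted. In both cases $\|\theta_\star-\theta^d\|_{A_D(\lambda)}=\|w_\lambda\|<\alpha/\sqrt{32\iota}$. Hence $|\langle y,\theta_\star-\theta^d\rangle|\le\alpha/2$ for all $y\in\mathcal Y$.

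The final samples are fresh. They give $\psi_d(\widehat\theta-\theta^d)=A_d(\lambda)^{-1/2}U^\top\xi$, where $U$ has rows $\sqrt{\lambda_x}A_d(\lambda)^{-1/2}\psi_d(x)$ and orthonormal columns. By Fact 2 and the symmetry of $\mathcal Y$, we have $|\langle y,\widehat\theta-\theta^d\rangle|\le\alpha/2$ on $\mathcal Y$ except with probability $2e^{-q}$. The total failure probability is at most $\delta$, which proves (a).

**Sample complexity.** Iteration $i$ costs $O(2^i\iota q/\alpha^2+D)$. Let $d$ satisfy the condition in (b), so that $\gamma(d)\le r_0$. Consider the first $i$ with $2^i\iota q\ge\kappa(d)$. If the algorithm reaches it, it selects some $d'\ge d$. Then $\gamma(d')\le r_0$, so it returns. Since $2^i\iota q\le2\kappa(d)$, summing the geometric series proves (b). ∎

### C.3 Proofs of Theorems 3, 4 and 5

**Correctness.** All calls to $\mathsf{EST}$ obey Lemma 2 with probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$. On this event, we show by induction that $z_\star\in\mathcal S_k$ and that all gaps in $\mathcal S_k$ are at most $2^{2-k}$.

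This holds for $k=1$ by admissibility. In round $k$, no arm appears to beat $z_\star$ by more than $2^{-k}$, so $z_\star$ survives. Every survivor has gap at most $2\cdot2^{-k}$, which completes the induction. Hence the output is $\varepsilon$-optimal, and at most $n$ rounds take samples.

**Bound (1).** In a round that takes samples, $\Delta_z\vee\varepsilon\le2^{2-k}$ on $\mathcal S_k$. Write each difference as $(z_\star-z')-(z_\star-z)$. The triangle inequality and the symmetry of $g$ give
$$4^k\iota(\mathcal S_k)\le64\rho_D^\star(\varepsilon),\qquad4^k\omega_d(\mathcal S_k)\le64\omega_d^\star(\varepsilon).$$
By the first inequality, any $d$ with $\gamma(d)\le1/(10^5\ell\sqrt{\rho_D^\star(\varepsilon)})$ meets the condition of Lemma 2(b) in every round. Also $q=O(\bar L)$. Summing over rounds gives (1) for every such $d$, and in particular for $d_\star$.

**Bound (2).** Let $\mathcal Z\subseteq\mathcal X$. The theorem of Kiefer and Wolfowitz (1960) states that $\inf_\lambda\max_x\|\psi_d(x)\|^2_{A_d(\lambda)^{-1}}=d$. It gives $\iota(\mathcal Z)\le4D$ and, with Cauchy–Schwarz, $\omega_d(\mathcal Z)\le4d^2$. Lemma 2 with $\alpha=\varepsilon$ now gives correctness, and it gives (2) for every $d$ with $\gamma(d)\le\varepsilon/(24000\,\ell\sqrt D)$. This completes Theorems 3 and 5.

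**Fixed budget.** The induction above shows that $\Delta_{\widehat z}\le\widehat\varepsilon$. For each $\varepsilon$, the run of Algorithm 3 with accuracy $\varepsilon$ is an initial segment of the run with accuracy 0. On the same event, this segment finishes within (1) samples, and from then on $\widehat\varepsilon\le\varepsilon$. This proves Theorem 4. ∎
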